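# A cutting-plane proof of the guarantee for smoothed composite conditional gradient

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the smoothed composite conditional gradient algorithm of Pierucci, Harchaoui and Malick, which minimizes a nonsmooth empirical risk plus an atomic-norm penalty. Its accuracy guarantee was derived from a smoothness theorem for the surrogate risk and a convergence theorem for conditional gradient. We give a short proof that needs neither. We follow the dual iterates and observe that the distance between two consecutive ones bounds the current error from above, while its square bounds the progress from below. The argument uses no Lipschitz estimate on a gradient, no step size and no bound on the iterates.

**Key-words:** conditional gradient, Frank-Wolfe, smoothing, cutting planes, atomic norms

## 1 Introduction

Conditional gradient algorithms build a solution from atoms, adding one atom per call to a linear minimization oracle. Their composite versions [ZYS12, HJN13, YZS14] minimize a smooth risk plus a norm penalty at rate $O(1/t)$. To handle nonsmooth losses, Pierucci, Harchaoui and Malick [PHM14] combine such an algorithm with Nesterov's smoothing [Nes05]. Their main result, Proposition 5.1, says how much to smooth and how many iterations to run to reach accuracy $\epsilon$. They prove it by showing that the surrogate risk has a Lipschitz gradient, and then invoking Theorem 3 of [HJN13].

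Algorithms that re-optimize all their weights, as this one does, are known to be dual to cutting-plane methods [BY11, ET18, ZGU18]. Oustry and Cerulli [OC25] use this duality to transfer the conditional gradient analysis to cutting planes. There is also a tradition of measuring the progress of a cut directly by strong convexity, in totally corrective boosting [WLR06], in Haugazeau's method [Pan15] and in bundle methods [LM21].

We show here that this last idea gives the guarantee of [PHM14] in a few lines, and makes the smooth analysis unnecessary. Sections 2 and 3 set the notation, Section 4 contains the proof, and Section 5 compares it with earlier ones. The only result we quote is the minimax theorem, and the appendix proves the instance that we use.

## 2 Atomic norms and nonsmooth losses

In this section, we recall the learning problem of [PHM14].

**Learning with an atomic norm** Let $\mathcal A$ be a compact set of atoms in a finite-dimensional Euclidean space, generating the norm
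$$\|W\|_{\mathcal A}=\inf\Big\{\sum_i\theta_i\ :\ W=\sum_i\theta_ia_i,\ \theta_i\ge0,\ a_i\in\mathcal A\Big\}.$$
Every linear form $\xi$ satisfies
$$\xi(W)\ \ge\ \|W\|_{\mathcal A}\,\min_{a\in\mathcal A}\xi(a), \tag{1}$$
since this holds with $\sum_i\theta_i$ in place of $\|W\|_{\mathcal A}$ for each decomposition of $W$. The objective to be minimized is
$$g(W):=\lambda\|W\|_{\mathcal A}+R(W),\qquad R(W):=\frac1N\sum_{j=1}^N\max_{z\in\mathcal Z}\,\langle K_jW+b_j,z\rangle,$$
where $\mathcal Z\subset\mathbb R^n$ is compact and convex, and the maps $K_j$ are linear.

**Stacking the examples** Equip $(\mathbb R^n)^N$ with the inner product $\langle x,y\rangle=\frac1N\sum_j\langle x^j,y^j\rangle$ and its norm $\|\cdot\|$. With $\mathcal B=\mathcal Z^N$, $KW=(K_jW)_j$ and $b=(b_j)_j$, we have
$$R(W)=\max_{x\in\mathcal B}\,\langle KW+b,x\rangle .$$
The scale of the data is measured by $\kappa:=\max_{a\in\mathcal A}\|Ka\|$.

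The normalization $\kappa\le1$ is implicit in [PHM14]. Their proof uses the Lipschitz constant of the gradient of the smoothed support function as that of the smoothed risk, whereas composition with $K$ contributes a factor $\kappa^2$ (see [HJN13, Eq. (11)]). We keep $\kappa$ explicit and allow any value.

**Motivating example** In collaborative filtering, $R(W)=\frac1N\sum_{(i,j)\in\Omega}|W_{ij}-X_{ij}|$, where $\Omega$ is the set of $N$ observed entries. Here $\mathcal Z=[-1,1]$, and the atoms are the matrices $pq^T$ with $\|p\|_2=\|q\|_2=1$. Hence $\kappa^2\le1/N$.

## 3 Smoothing the empirical risk

**The surrogate** Let $f_0$ be lower semicontinuous and strongly convex on $\mathcal Z$ with constant $c>0$, and let $m\le f_0\le M$ on $\mathcal Z$, with $m<M$. The function $f(x)=\frac1N\sum_jf_0(x^j)$ has the same properties on $\mathcal B$, with the same constants. For $\gamma>0$, set
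$$\varphi(x):=\langle b,x\rangle-\gamma f(x),\qquad R^\gamma(W):=\max_{x\in\mathcal B}\ \langle KW,x\rangle+\varphi(x), \tag{2}$$
and $g^\gamma:=\lambda\|\cdot\|_{\mathcal A}+R^\gamma$. Bounding $f$ inside the maximum gives
$$g^\gamma+\gamma m\ \le\ g\ \le\ g^\gamma+\gamma M. \tag{3}$$

Strong convexity enters through the following standard fact.

**Lemma 3.1 (Growth).** *Let $\psi$ be the sum of $\varphi$ and an affine function. If $\bar x$ maximizes $\psi$ over a convex set $S\subset\mathcal B$, then*
$$\psi(\bar x)-\psi(x)\ \ge\ \frac{\gamma c}{2}\|x-\bar x\|^2\qquad\text{for all }x\in S.$$

*Proof.* For $0<s<1$,
$$\psi(\bar x)\ge\psi\big((1-s)\bar x+sx\big)\ge(1-s)\psi(\bar x)+s\psi(x)+\tfrac{\gamma c}{2}s(1-s)\|x-\bar x\|^2 .$$
Rearrange, divide by $s$ and let $s\to0$. □

**The oracle** In particular, the maximum in (2) is attained at a unique point $x(W)$. The affine function $V\mapsto\langle KV,x(W)\rangle+\varphi(x(W))$ lies below $R^\gamma$ and touches it at $W$. So the linear form $a\mapsto\langle a,\nabla R^\gamma(W)\rangle$ that [PHM14] passes to the oracle can only be $a\mapsto\langle Ka,x(W)\rangle$. We write the algorithm in this form, and make no further use of gradients.

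## 4 Smoothed composite conditional gradient

We now state the algorithm of [PHM14] and prove its guarantee.

---

**Algorithm 1** Smoothed Composite Conditional Gradient (SCCG)

Start from $W_0=0$. For $t=1,\dots,T$:

1. Choose $a_t\in\operatorname{argmin}_{a\in\mathcal A}\langle Ka,x(W_{t-1})\rangle$.
2. Choose weights $\theta^t$ attaining
$$v_t:=\min_{\theta_1,\dots,\theta_t\ge0}\ \lambda\sum_{i=1}^t\theta_i+R^\gamma\Big(\sum_{i=1}^t\theta_ia_i\Big),$$
and set $W_t=\sum_i\theta_i^ta_i$.

Return $W_T$.

---

**Proposition 4.1.** *Let $\gamma>0$, and let $D$ be such that*
$$\|W\|_{\mathcal A}\le r\quad\text{and}\quad\lambda r+R^\gamma(W)\le R^\gamma(0)\qquad\Longrightarrow\qquad r\le D. \tag{4}$$
*Then, after any number $T\ge1$ of iterations,*
$$g(W_T)-\inf g\ \le\ \gamma(M-m)+\frac{2\kappa^2D^2}{\gamma c\,(T+3)}. \tag{5}$$
*In particular, for $\kappa\le1$ and any $\epsilon>0$, the output is $\epsilon$-optimal for $g$ when*
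$$\gamma=\frac{\epsilon}{2(M-m)}\qquad\text{and}\qquad T\ge\Big\lfloor\frac{16D^2}{\gamma c\,\epsilon}-13\Big\rfloor . \tag{6}$$

*Proof.* By (4), both $g^\gamma$ and the objective of step 2 have a nonempty compact sublevel set at level $R^\gamma(0)$. So the weights $\theta^t$ exist, and $g^\gamma$ has a minimizer $W^\gamma$, whose norm $\rho:=\|W^\gamma\|_{\mathcal A}$ is at most $D$. Put $v_0:=R^\gamma(0)$ and
$$x_t:=x(W_t),\qquad h_t:=v_t-g^\gamma(W^\gamma).$$
Since $\|W_t\|_{\mathcal A}\le\sum_i\theta^t_i$, we have $v_t\ge g^\gamma(W_t)$, and so $h_t\ge0$.

*Each atom is a cut.* Define
$$L_t(\theta,x):=\varphi(x)+\sum_{i=1}^t\theta_i\big(\lambda+\langle Ka_i,x\rangle\big),\qquad \mathcal B_t:=\{x\in\mathcal B:\ \langle Ka_i,x\rangle\ge-\lambda\ \text{ for } 1\le i\le t\}.$$
The infimum of $L_t(\theta,x)$ over $\theta\ge0$ is $\varphi(x)$ if $x\in\mathcal B_t$, and $-\infty$ otherwise. The minimax theorem (Theorem A.1) therefore gives
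$$v_t=\min_{\theta\ge0}\max_{x\in\mathcal B}L_t(\theta,x)=\max_{x\in\mathcal B}\inf_{\theta\ge0}L_t(\theta,x)=\max_{x\in\mathcal B_t}\varphi(x). \tag{7}$$
If $y$ attains the last maximum, then $L_t(\theta^t,y)\ge\varphi(y)=v_t=\max_{\mathcal B}L_t(\theta^t,\cdot)$, which forces $y=x_t$. Thus $x_t$ maximizes $\varphi$ over $\mathcal B_t$, and $\varphi(x_t)=v_t$.

*A long move makes progress.* Since $x_{t+1}\in\mathcal B_{t+1}\subset\mathcal B_t$, Lemma 3.1 gives
$$h_t-h_{t+1}=\varphi(x_t)-\varphi(x_{t+1})\ \ge\ \frac{\gamma c}{2}\|x_{t+1}-x_t\|^2. \tag{8}$$

*A large error forces a long move.* We have
$$\begin{aligned}
h_t&\le-\lambda\rho-\langle KW^\gamma,x_t\rangle&&\text{by (2) with } x=x_t,\text{ and }\varphi(x_t)=v_t,\\
&\le\rho\,\big(-\lambda-\langle Ka_{t+1},x_t\rangle\big)&&\text{by (1) and the choice of }a_{t+1},\\
&\le\rho\,\langle Ka_{t+1},x_{t+1}-x_t\rangle&&\text{since }x_{t+1}\in\mathcal B_{t+1},\\
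&\le\kappa D\,\|x_{t+1}-x_t\|.
\end{aligned} \tag{9}$$

*Summing up.* Let $C:=2\kappa^2D^2/(\gamma c)$. Together, (8) and (9) give
$$h_t^2\le C\,(h_t-h_{t+1}).$$
If $h_T>0$, then $h_0\ge\dots\ge h_T>0$ and $C>0$, so
$$h_1\le h_0-\frac{h_0^2}{C}\le\frac C4,\qquad\frac1{h_{t+1}}-\frac1{h_t}\ge\frac{h_t-h_{t+1}}{h_t^2}\ge\frac1C\quad(1\le t<T).$$
Summing gives $h_T\le C/(T+3)$, which also holds if $h_T=0$. Applying (3) twice,
$$g(W_T)\le v_T+\gamma M=h_T+\min g^\gamma+\gamma M\le h_T+\inf g+\gamma(M-m).$$
This proves (5). Finally, (6) implies $16D^2/(\gamma c\epsilon)<T+14\le4(T+3)$, so for $\kappa\le1$ each term on the right of (5) is at most $\epsilon/2$. □

The last assertion of the proposition is Proposition 5.1 of [PHM14], with the same algorithm, smoothing parameter and iteration count. It does not require $\epsilon$ to be small, and it uses (4) only for the value of $\gamma$ that is actually run. The bound (5) shows moreover that $T\ge4\kappa^2D^2/(\gamma c\epsilon)-3$ suffices, which divides the leading constant by four.

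## 5 Competing proofs

**Through smoothness** The route of [PHM14] first proves that the surrogate is differentiable, and then that its gradient is Lipschitz, using conjugate subdifferentials. The conditional gradient analyses that can complete this route [ZYS12, HJN13, YZS14] turn the Lipschitz estimate into a quadratic upper bound. They evaluate this bound at a trial point, control the length of the trial direction, and tune a step size. In the proof above, (7)–(9) replace all of these steps.

**Through duality and smoothness** The closest result we know is Theorem 5 of [OC25], on semi-infinite programs with a Slater point. Its bound corresponds to $h_T\le C/(T+2)$ and involves only the size of an optimal solution, so we claim no novelty for the improved leading constant. Their inequality (7) is the counterpart of the first two lines of our (9). Their proof uses the minimax theorem, as ours does. It then also needs the Lipschitz gradient, the quadratic upper bound, a separate estimate of the initial error, and an induction with step sizes proportional to $2/(t+2)$. We avoid these by testing the new cut at the next dual iterate, in the third line of (9).

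**Through an error bound** Inequality (8) and the summation of reciprocals appear in Pang's analysis of a generalized Haugazeau algorithm [Pan15, Lemma 4.4 and Theorem 4.8]. There, the move is bounded from below by a geometric lemma, which is applied to a differentiable objective under a linear metric inequality on the constraints. Neither hypothesis is made in [PHM14], and (9) needs neither.

## 6 Conclusion

We proved the accuracy guarantee of SCCG from two estimates on the distance between consecutive dual iterates. The simplification comes from using the exact re-optimization of the weights, which is part of the algorithm but which the original analysis uses only through a comparison with a trial step. Variants that perform only a line search are not covered by this argument.

## Appendix

### A Cited theorem

**Theorem A.1 (Minimax, [Sio58]).** *Let $\Theta$ and $\mathcal B$ be nonempty convex subsets of Euclidean spaces, with $\mathcal B$ compact. Let $L:\Theta\times\mathcal B\to\mathbb R$ be convex and lower semicontinuous in its first argument, and concave and upper semicontinuous in its second. Then*
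$$\inf_{\theta\in\Theta}\max_{x\in\mathcal B}L(\theta,x)=\max_{x\in\mathcal B}\inf_{\theta\in\Theta}L(\theta,x).$$

For readers who prefer to quote nothing, the instance used in (7) can be checked directly.

*Proof (of the exchange in (7)).* Fix $\theta\ge0$. The function $\Delta:=L_t(\theta,\cdot)-L_t(\theta^t,\cdot)$ is affine, hence bounded on $\mathcal B$. For $0<s<1$, let $y_s$ maximize $L_t((1-s)\theta^t+s\theta,\cdot)$ over $\mathcal B$. The definition of $v_t$ and Lemma 3.1 give
$$v_t\le L_t(\theta^t,y_s)+s\Delta(y_s)\le v_t-\frac{\gamma c}2\|y_s-x_t\|^2+s\Delta(y_s).$$
So $\Delta(y_s)\ge0$, and $y_s\to x_t$ as $s\to0$. Hence $\Delta(x_t)\ge0$. As $\theta$ was arbitrary, $\inf_{\theta\ge0}L_t(\theta,x_t)=L_t(\theta^t,x_t)=v_t$. For every other $x\in\mathcal B$, we have $\inf_{\theta\ge0}L_t(\theta,x)\le L_t(\theta^t,x)\le v_t$. □
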